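# The optimal risk of linear discriminant analysis with missing values, unknown means and unknown covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest misclassification probability that any method can reach in linear discriminant analysis (LDA) when the means and the covariance matrix are unknown and values are missing in both the training sample and the test input. We consider two balanced Gaussian classes with opposite means drawn from an isotropic Gaussian prior. The covariance matrix has uniformly random eigenvectors and an arbitrary limiting spectrum in a compact subset of $(0,\infty)$. Entries are missing independently and completely at random, at a common rate, and the dimension is proportional to the sample size. The optimal risk, averaged over these priors, converges to $\Phi(-\tau)$, where $\tau^2$ is an explicit integral against a Marchenko–Pastur law. Given the limiting spectrum and the signal strength, this risk is approached arbitrarily closely with a bounded number of matrix products and inversions. The lower bound holds for all classifiers and appears to be new even without missing values.

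**Keywords:** Missing values, linear discriminant analysis (LDA), missing completely at random (MCAR), exact asymptotics, nonlinear shrinkage.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_{\rm op}$ for the operator norm and $\odot$ for the entrywise product. $\Phi$ is the standard normal distribution function. The *score* of a density $f$ is $-\nabla\log f$. For $z>0$ let $b_z(x)=1/(x+z)$. The linear span $\mathcal Q$ of these functions is dense in $L^2$ of every finite measure on $[0,\infty)$. Unless specified, limits are as $d\to\infty$.

## 1 Preliminaries on linear discriminant analysis

In binary classification, a label $Y\in\{-1,1\}$ is predicted from an input in $\mathbb R^d$, and a rule is judged by its probability of error. For balanced classes $\mathcal N(\pm\mu,\Sigma)$, the best rule is $x\mapsto\operatorname{sign}(\mu^\top\Sigma^{-1}x)$, with risk $\Phi(-\|\Sigma^{-1/2}\mu\|)$.

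When $d$ is comparable to the sample size and nothing is sparse, neither $\mu$ nor $\Sigma$ can be estimated consistently, and this risk is out of reach. The relevant benchmark is then the smallest risk of a rule learned from the sample. We compute this benchmark when the inputs are incomplete.

## 2 Prediction with missing inputs

**Setting.** Let $X$ be an $n\times d$ matrix with label vector $y$. Its first $n-1$ rows are the training inputs and its last row is the test input. Let $\Omega_{ij}=1$ if $X_{ij}$ is observed and $\Omega_{ij}=0$ otherwise. A *classifier* $h$ is any measurable function of $(\Omega\odot X,\Omega,y_1,\dots,y_{n-1})$ with values in $\{-1,1\}$. Its risk is $L(h)=\mathbb P(h\ne y_n)$.

**Problem and approach.** Missing entries remove information from the test input, and they also make both parameters harder to learn. The class signal $y\mu^\top$ carries only a fraction $O(1/d)$ of the energy of $X$. Results on the average error per entry, whether for imputation or for covariance estimation, therefore do not determine the classification risk.

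We work at the scale of the signal. We show that a completion algorithm preserves $y\mu^\top$ in operator norm. We then identify the derivative of the log-likelihood with respect to a single label, after $\mu$ and $\Sigma$ have been integrated out.

### 2.1 (Classification) Earlier results with missing values

Our starting point is Reyero Lobo (2023); see also Reyero Lobo et al. (2024). They show that the Bayes classifier under MCAR is an LDA rule on each missing pattern, and they bound the information lost. For known $\Sigma$, they prove an excess risk bound of order $\sqrt{d/n}$, which does not vanish in our regime.

Cai and Zhang (2019) obtain minimax rates for a sparse discriminant direction and complete test inputs. Verchand and Montanari (2024) give exact asymptotics for imputed logistic regression with independent covariates. Ayme et al. (2023) relate zero imputation to ridge regularization.

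### 2.2 (Complete data) Exact asymptotics for LDA

Dobriban and Wager (2018) compute the risk of ridge-regularized LDA with isotropic random means. Lolas (2020) treats general eigenvalue shrinkage and optimizes the shrinker numerically. These results concern particular families of rules. Lelarge and Miolane (2019) find the optimal risk over all rules for a known isotropic covariance.

### 2.3 (Matrix estimation) Denoising and message passing

The optimal denoiser of a rotationally invariant rectangular matrix is described by Troiani et al. (2022), and polynomial denoisers are studied by Semerjian (2024). Xu et al. (2025) prove exact limits for matrix sensing under a central limit assumption that entrywise sampling does not satisfy.

Our completion stage is an orthogonal message passing iteration (Ma and Ping, 2017). Xue et al. (2018) applied such iterations to matrix completion, and noted that the assumptions of their analysis fail there.

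Three ideas in our proofs come from elsewhere: expansions in self-avoiding diagrams (Bayati et al., 2015; Jones and Pesenti, 2024), the area argument (Méasson et al., 2008; Deshpande and Montanari, 2014), and the treatment of finite rank as an infinitesimal perturbation (Shlyakhtenko, 2018).

## 3 Contributions to LDA with missing data

### 3.1 Setting

**Assumption 1 (LDA with dense means).** Given $(\mu,\Sigma)$, the pairs $(X_i,y_i)$ are independent, $y_i$ is uniform on $\{-1,1\}$ and $X_i\mid y_i\sim\mathcal N(y_i\mu,\Sigma)$. Moreover $\mu\sim\mathcal N(0,\kappa I_d/d)$ for a fixed $\kappa>0$.

**Assumption 2 (Generic covariance).** $\Sigma=O\Lambda O^\top$, where $O$ is uniform on the orthogonal group and independent of $\mu$. The diagonal matrix $\Lambda$ is deterministic, its entries lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a law $H$.

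**Assumption 3 (MCAR).** Each entry is missing with probability $\eta\in[0,1)$, independently of everything else.

**Assumption 4 (Proportional regime).** $d/n\to\gamma\in(0,\infty)$.

Probabilities include the draw of $(\mu,\Sigma)$. We write $L_d^\star=\inf_hL(h)$, $p=1-\eta$, $\beta=\eta/p$ and $\bar\lambda=\int\lambda\,dH(\lambda)$.

### 3.2 The optimal risk

Let $F_s$ be the limiting eigenvalue distribution of the sample covariance matrix of $n$ independent $\mathcal N(0,\Sigma+sI)$ vectors. Its Stieltjes transform $m(z)=\int(x-z)^{-1}dF_s(x)$ solves the Marchenko–Pastur equation
$$m(z)=\int\frac{dH(\lambda)}{(\lambda+s)(1-\gamma-\gamma z\,m(z))-z}.$$
The law $F_s$ has compact support and a density on $(0,\infty)$, and $m$ extends continuously from the upper half-plane to $x>0$ (Silverstein and Choi, 1995). Put $\underline F_s=\gamma F_s+(1-\gamma)\delta_0$ and, for $x>0$,
$$P_s(x)=\frac{1-\gamma-2\gamma x\operatorname{Re}m(x)}{x},\qquad K_s(x)=\frac{|1-\gamma-\gamma x\,m(x)|^2}{x}.$$
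The functions $P_s$ and $1/K_s$ are the shrinkers of Ledoit and Péché (2011) for the precision matrix and the covariance matrix. Finally, let
$$J(s)=\int P_s(x)^2\,x\,dF_s(x).$$

**Proposition 3.1 (Effective noise level).** *The map $s\mapsto sJ(s)$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. Hence*
$$s^\star J(s^\star)=\eta\tag{1}$$
*has a unique solution. It satisfies $s^\star\le\beta\bar\lambda$, with strict inequality unless $\eta=0$ or $H$ is a point mass.*

*Proof.* See Appendix A. □

We write $F,P,K$ for $F_{s^\star},P_{s^\star},K_{s^\star}$.

**Theorem 3.2 (Optimal risk).** *Under Assumptions 1–4, $L_d^\star\to\Phi(-\tau)$, where*
$$\boxed{\ \tau^2=\kappa\int\frac{\kappa K(x)}{\gamma+\kappa K(x)}\;P(x)^2\,x\,dF(x).\ }\tag{2}$$

*Proof.* The upper bound is Theorem 3.4 below. The lower bound is proved in Appendix D.4. □

The missing values enter (2) only through $s^\star$. The two shrinkers reflect the unknown covariance, and the factor $\kappa K/(\gamma+\kappa K)$ reflects the unknown mean.

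For $\Sigma=\sigma^2I$, one finds $s^\star=\beta\sigma^2$ and $P=K=p/\sigma^2$, so that
$$\tau^2=\frac{(\kappa p/\sigma^2)^2}{\gamma+\kappa p/\sigma^2}.$$
This agrees with a direct coordinatewise calculation. For a general spectrum, applying the theorem with and without missing values gives an exact description of the information loss.

**Corollary 3.3 (Cost of missing values).** *Under Assumptions 1–4, the limiting optimal risk equals that of the complete-data problem in which $\Sigma$ is replaced by $\Sigma+s^\star I$.*

### 3.3 A classifier that attains it

The classifier has two stages. It uses $(H,\kappa,\gamma,\eta)$, but neither $\mu$ nor $O$.

**Completion.** Let $D_s(q)=\int qP_s\,x\,dF_s$ and $s_0=\beta\bar\lambda$. Given $s_t$, choose a polynomial $q_t$ with $\int(q_t-P_{s_t})^2x\,dF_{s_t}\le J(s_t)/(t+2)^2$, and set
$$s_{t+1}=\beta\left(\frac{\int q_t^2\,x\,dF_{s_t}}{D_{s_t}(q_t)^2}-s_t\right).\tag{3}$$
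Starting from $A^0=0$, iterate on all $n$ rows:
$$R^t=A^t+\frac1p\,\Omega\odot(X-A^t),\qquad A^{t+1}=R^t-\frac{R^t\,q_t(R^{t\top}R^t/n)}{D_{s_t}(q_t)}.\tag{4}$$
Thus $R^0$ is rescaled zero imputation. In $R^t$, the missing entries are filled in by $A^t$, and the deviations of the observed entries from $A^t$ are inflated by $1/p$.

**Discrimination.** Let $r_1,\dots,r_n$ be the rows of $R^t$. For $b\in\mathcal Q$, define
$$\widehat\mu=\frac1n\sum_{i<n}y_ir_i,\qquad \widehat S=\frac1n\sum_{i\le n}r_ir_i^\top-\widehat\mu\widehat\mu^\top,\qquad \widehat h_{t,b}=\operatorname{sign}\big(r_n^\top b(\widehat S)\,\widehat\mu\big).\tag{5}$$
Note that the test row contributes to $\widehat S$.

**Theorem 3.4 (Attainability).** *Under Assumptions 1–4, for every $\epsilon>0$ there are $t$ and $b\in\mathcal Q$, not depending on $d$, such that $\limsup L(\widehat h_{t,b})\le\Phi(-\tau)+\epsilon$.*

*Proof.* See Appendix D.2. □

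The function $b$ approximates $P\cdot\kappa K/(\gamma+\kappa K)$ in the sense given in Appendix D.1. For fixed $\epsilon$, the classifier takes $O(d^3)$ arithmetic operations.

### 3.4 Why no classifier does better

For the lower bound we move the test label continuously from $-1$ to $1$. We therefore allow real labels. In this subsection
$$X=W+y\mu^\top,$$
where the rows of $W$ are independent $\mathcal N(0,\Sigma)$ vectors given $\Sigma$. The $y_i$ are i.i.d., symmetric, bounded by $1$ and independent of $(W,\Omega,\mu)$. Their law may depend on $d$, with $\mathbb Ey_i^2\to\varrho>0$. The other assumptions are unchanged.

Let $N^t$ be the matrix $R^t$ that (4) produces from $W$ in place of $X$. It is independent of $(y,\mu)$.

**Proposition 3.5 (Completion preserves the signal).** *Fix $t$.*

*(i) For every polynomial $\phi$, with $\bar\phi=\int\phi\,d\underline F_{s_t}$,*
$$\frac1n\,\mathbb E\sum_{i,j}\big(\phi(N^tN^{t\top}/n)-\bar\phi I\big)_{ij}^4\to0.$$

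*(ii) $\|R^t-N^t-y\mu^\top\|_{\rm op}=o_{\mathbb P}(\sqrt d)$.*

*Proof.* See Appendix B. □

The signal has operator norm of order $\sqrt d$, so the error in (ii) is negligible relative to it.

Next, let $\psi$ be the score of the observed entries of $W$ given $\Omega$, with $\Sigma$ integrated out. We evaluate it at $W$ and complete it by zeros to an $n\times d$ matrix.

**Proposition 3.6 (Score of the incomplete noise).** *For every polynomial $q$,*
$$\limsup_{t\to\infty}\ \limsup_{d\to\infty}\ \frac1{nd}\,\mathbb E\big\|\psi-N^tq(N^{t\top}N^t/n)\big\|^2\le\int(P-q)^2\,x\,dF.$$

*Proof.* See Appendix C. □

The gradient in $y$ of the log-likelihood of the observations, with both $\mu$ and $\Sigma$ integrated out, is
$$T=\mathbb E[\psi\mu\mid\Omega\odot X,\Omega,y]\in\mathbb R^n.$$
Put $\theta=\kappa\varrho/\gamma$ and $\tau_\varrho^2=\kappa\int\frac{\theta K}{1+\theta K}P^2x\,dF$, so that $\tau_1=\tau$.

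**Proposition 3.7 (Information about one label).** *On an extension of the probability space, there are standard normal variables $\mathsf g_d$, independent of $y_n$, such that $\mathbb E|T_n-\tau_\varrho\mathsf g_d|\to0$.*

*Proof.* See Appendix D.3. □

The proof splits $\psi\mu$, up to a small error, into an observable vector and an observable matrix applied to the posterior score of $\mu$. The second term has conditional mean zero, so the first term is $T$. In this way we never have to compute the joint posterior of $(\mu,\Sigma)$.

## 4 Conclusion

Under Assumptions 1–4, equations (1) and (2) give the exact joint cost of missing values, unknown means and unknown covariance. A polynomial-time classifier approaches this limit.

The result is an average over isotropic means and random eigenvectors. It is not a guarantee for every fixed $(\mu,\Sigma)$, and we obtain no rate of convergence. We have not treated adaptation to unknown $(H,\kappa)$, unequal missingness rates or informative missingness.

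## A Fisher information of the complete noise matrix

Fix $c>0$ strictly below the lower bound on the eigenvalues of $\Sigma$. Write $W=X'+\sqrt c\,Z$, where $X'$ has $\mathcal N(0,\Sigma-cI)$ rows and $Z$ is an independent standard Gaussian matrix. The law of $X'$ is invariant under left and right orthogonal multiplication. For some constant $C$, $(\|X'\|_{\rm op}/\sqrt n-C)_+\to0$ in every $L^q$.

For $s>-c$, let $W_s=X'+\sqrt{c+s}\,Z$, and let $J_d(s)$ be the expected squared norm of its score, divided by $nd$. The definitions of $F_s,P_s,D_s,J(s)$ extend to these $s$.

For a polynomial $q$, consider the divergence of $R\mapsto Rq(R^\top R/n)$ at $W_s$, divided by $nd$. Differentiating monomials shows that its expectation converges to
$$\iint\frac{xq(x)-x'q(x')}{x-x'}\,d\underline F_s(x)\,dF_s(x').\tag{6}$$

**Lemma A.1.** *For $s>-c$, the quantity (6) equals $D_s(q)$, and $J_d(s)\to J(s)$. Moreover $(c+s)J(s)$ is nondecreasing.*

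*Proof.* Transposition leaves these statements unchanged, because $xP_s=\gamma-1-2x\operatorname{Re}\underline m$, where $\underline m$ is the Stieltjes transform of $\underline F_s$. So assume $\gamma\le1$.

Put $v=c+s$, and let $\rho$ be the symmetrized law of $\sqrt x$ under $F_s$. For the odd polynomial $f(\sigma)=\sigma q(\sigma^2)$, write $f(R)=Rq(R^\top R/n)$. Then (6) becomes
$$\mathsf D(f)=(1-\gamma)\int\frac{f(\sigma)}\sigma\,d\rho+\gamma\iint\frac{f(\sigma)-f(\sigma')}{\sigma-\sigma'}\,d\rho\,d\rho.\tag{7}$$

*Step 1: a representing function.* Gaussian integration by parts and the Gaussian Poincaré inequality give
$$\frac{\langle Z,f(W_s)\rangle}{\sqrt v\,nd}\to\mathsf D(f)\quad\text{in }L^2.\tag{8}$$
Hence $|\mathsf D(f)|\le\|f\|_{L^2(\rho)}/\sqrt v$, and $\mathsf D(f)=\int\zeta f\,d\rho$ for an odd $\zeta\in L^2(\rho)$. This extends to odd $C^1$ functions by approximation.

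The law $\rho$ has no atom. Indeed, an odd nondecreasing $f$ with $|f|\le\epsilon$ and $f'(a)=1$ gives $\gamma\rho(\{a\})^2\le\epsilon/\sqrt v$.

The score of $W_s$ is $\mathbb E[Z\mid W_s]/\sqrt v$. By (8) and Cauchy–Schwarz, $\liminf J_d(s)\ge\|\zeta\|_{L^2(\rho)}^2$.

*Step 2: convergence.* The score also equals $(W_s-\mathbb E[X'\mid W_s])/v$. The posterior mean is the gradient at $W_s$ of the convex, orthogonally invariant function
$$R\mapsto v\log\mathbb E\,e^{(\langle X',R\rangle-\|X'\|^2/2)/v}.$$
Such a gradient has the singular vectors of $R$, with nonnegative coefficients ordered like the singular values of $R$ (Lewis, 1995). So the posterior mean applies a random nonnegative nondecreasing function to the singular values of $W_s/\sqrt n$. This function is bounded by $\mathbb E[\|X'\|_{\rm op}\mid W_s]/\sqrt n$.

Cut $[0,\infty)$ into finitely many intervals of $\rho$-mass at most $\epsilon^2$. Truncate the function at $C$, replace it by its infimum on each interval, and approximate the indicators of the intervals by odd polynomials. In normalized $L^2$, the score is then within $O(\epsilon)+o(1)$ of $f(W_s)$, where the random $f$ lies in a fixed bounded, finite-dimensional set of odd polynomials. Also, on $\sigma>0$, the function $\sigma-vf(\sigma)$ is within $O(\epsilon)$ in $L^2(\rho)$ of a nonnegative nondecreasing function.

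By (8) and the convergence of spectral moments, both $\mathbb E\,\mathsf D(f)$ and $\mathbb E\|f\|^2_{L^2(\rho)}$ equal $J_d(s)+O(\epsilon)+o(1)$. Therefore
$$0\le\mathbb E\|f-\zeta\|_{L^2(\rho)}^2=\|\zeta\|_{L^2(\rho)}^2-J_d(s)+O(\epsilon)+o(1).$$
With Step 1, this proves $J_d(s)\to\|\zeta\|^2_{L^2(\rho)}$. It also shows that $\sigma-v\zeta(\sigma)$ agrees $\rho$-a.e. on $\sigma>0$ with a nonnegative nondecreasing function.

*Step 3: the spectrum spreads out.* Apply Steps 1 and 2 to $rX'+Z$. Let $\zeta_r$ be its representing function and $Q_r$ the quantile function of its limiting singular values, normalized by $\sqrt n$. By Weyl's inequality, $r\mapsto Q_r$ is Lipschitz into $L^2(0,1)$, so it is the integral of its derivative $\dot Q_r$.

Differentiate the even spectral moments in $r$ and use (8). For almost every $r>0$ and every odd polynomial $f$,
$$\int_0^1f(Q_r)\dot Q_r=\lim\frac{\mathbb E\langle X',f(rX'+Z)\rangle}{nd}=\frac1r\int_0^1f(Q_r)\big(Q_r-\zeta_r(Q_r)\big).$$
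The limit and the derivative commute because the expected moments are polynomials in $r$ of bounded degree.

As there are no atoms, the functions $f(Q_r)$ are dense in $L^2(0,1)$. Thus $\dot Q_r=(Q_r-\zeta_r(Q_r))/r$. By Step 2,
$$Q_r-Q_{r'}\ \text{ is nonnegative and nondecreasing whenever }r\ge r'\ge0.\tag{9}$$

*Step 4: explicit form.* Taking $r'=0$ in (9) compares $\rho$ with the singular value law of a standard Gaussian matrix. So $\rho$ has a bounded density, also written $\rho$, and its support avoids $0$ if $\gamma<1$.

Let $\mathcal H(\sigma)=\mathrm{p.v.}\int\rho(\sigma')(\sigma-\sigma')^{-1}d\sigma'$. Formula (7) gives
$$\zeta(\sigma)=2\gamma\mathcal H(\sigma)+(1-\gamma)/\sigma=\sigma P_s(\sigma^2),$$
which proves the first two claims.

For a density in $L^3$, one has $\int\mathcal H^2\rho=\frac{\pi^2}3\int\rho^3$ (Voiculescu, 1993). When $\gamma<1$, symmetrization gives $2\int\mathcal H\rho/\sigma=-(\int\rho/\sigma)^2=0$. Hence, with $r=v^{-1/2}$,
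$$vJ(s)=\int_0^1\left(\frac{(1-\gamma)^2}{Q_r(u)^2}+\frac{\pi^2\gamma^2}{3\,Q_r'(u)^2}\right)du.$$
By (9), this is nonincreasing in $r$. □

**Proof of Proposition 3.1.** Fisher information decreases under convolution. So $J$ is nonincreasing and $J(s)\le1/(c+s)$. Cauchy–Schwarz gives $1=D_s(1)^2\le J(s)(\bar\lambda+s)$.

Since $J$ is nonincreasing and $(c+s)J(s)$ is nondecreasing, $J$ is continuous. The product $sJ(s)=\frac s{c+s}\cdot(c+s)J(s)$ is strictly increasing, and the two bounds show that it goes from $0$ to $1$. They also give
$$\beta c\le s^\star\le\beta\bar\lambda.\tag{10}$$

If $\eta>0$ and $s^\star=\beta\bar\lambda$, Cauchy–Schwarz is an equality, so $P=1/(\bar\lambda+s^\star)$ almost everywhere. Taking $q(x)=x$ in (6) then gives $\int x^2dF=(1+\gamma)(\bar\lambda+s^\star)^2$. But $\int x^2dF=\int(\lambda+s^\star)^2dH+\gamma(\bar\lambda+s^\star)^2$, so $H$ has zero variance. □

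**Lemma A.2.** *The sequence (3) converges to $s^\star$.*

*Proof.* The case $\eta=0$ is immediate. Otherwise, put $\mathsf T(s)=\beta(1/J(s)-s)$. This map is continuous and at most $\beta\bar\lambda$. It is nondecreasing by Stam's inequality $1/J_d(s+s')\ge1/J_d(s)+s'$ (Dembo et al., 1991). By Proposition 3.1, it fixes $s^\star$, and $\mathsf T(s)<s$ for $s>s^\star$.

The choice of $q_t$ gives
$$0\le s_{t+1}-\mathsf T(s_t)\le\frac{\beta(\bar\lambda+s_t)}{(t+2)^2-1}.$$
So $(s_t)$ is bounded and stays above $s^\star$. Its upper limit $\bar s$ satisfies $\bar s\le\mathsf T(\bar s)$, which forces $\bar s=s^\star$. □

## B Proof of Proposition 3.5

In this appendix, data matrices are divided by $\sqrt d$. Let $B_{ij}=\Omega_{ij}/p-1$. These variables are independent, bounded and centered, with variance $\beta$. When $\eta=0$, we have $B=0$ and the chords below are omitted.

### B.1 Sums over self-avoiding paths

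Take three disjoint index sets, called types 1, 2 and 3, of sizes $n$, $d$ and $k$, with $k/d\to\varepsilon>0$. We use four independent *base matrices*: $G$ and $Z$ of size $n\times d$, $\mathsf Y$ of size $n\times k$, and $\Theta$ of size $k\times d$. Multiplied by $\sqrt d$, their entries are i.i.d. standard normal for $G$ and $Z$, distributed as the labels for $\mathsf Y$, and $\mathcal N(0,\kappa)$ for $\Theta$.

A *shape* $\omega$ is a path with typed vertices $0,\dots,\ell$. Each edge is marked by a base matrix, or its transpose, matching the types of its ends. A shape also carries a set of *chords*, each joining a vertex of type 1 to a vertex of type 2. The intervals under two chords must be nested or have disjoint interiors.

Define $\Gamma_\omega(i,j)$ as a sum over the injective assignments of indices to vertices with $0\mapsto i$ and $\ell\mapsto j$. Each term is the product of the base entries along the edges and the entries of $B$ along the chords. For $\ell=0$, $\Gamma_\omega=I$.

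A shape is *closed* if it has a chord from $0$ to $\ell$. A *letter* is a closed shape or a single edge. Every shape is a concatenation of letters in exactly one way.

Let $\mathcal A$ be generated from the $\Gamma_\omega$ by products, linear combinations with convergent coefficients, and entrywise multiplication by $B$ or $B^\top$. Put $\varphi(A)=\lim\mathbb E\operatorname{tr}(A)/d$, and write $A\equiv A'$ if $\varphi((A-A')(A-A')^\top)=0$.

**Lemma B.1.** *For square $A\in\mathcal A$, the limit $\varphi(A)$ exists. It is a polynomial in $\varepsilon$, whose constant term is its value with the indices of type 3 removed. Moreover:*

*(a) The matrices of distinct letters, taken up to reversal, have the limiting joint moments of independent Gaussian matrices with i.i.d. centered entries.*

*(b) Up to $\equiv$, the $\Gamma_\omega$ form an orthogonal basis of $\mathcal A$. Adding a chord multiplies the squared norm by $\beta$.*

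*(c) If $A\in\mathcal A$ is $n\times n$ and $\bar a=\lim\mathbb E\operatorname{tr}(A)/n$, then $\frac1n\mathbb E\sum_{i,j}(A-\bar aI)_{ij}^4\to0$.*

*Proof.* A normalized trace is a sum over closed walks of some length $\ell$, with weight $d^{-\ell/2-1}$. The factors from $B$ are bounded. A term with nonzero mean uses each of its base entries at least twice, so it has at most $\ell/2+1$ distinct indices. Only walks around a tree, using each edge exactly twice, contribute to the limit. This proves the first assertions.

Consider such a walk for $\Gamma_{\omega_1}\cdots\Gamma_{\omega_r}$. Each $\omega_j$ follows a simple path in the tree. The ends of a chord determine the tree path under it. Since $B$ is centered and tree edges are used only twice, each chord must be matched with exactly one other chord, lying over the reverse traversal of that path.

This matching preserves inclusion of intervals. It therefore sends maximal chords to maximal chords, and edges under no chord to edges under no chord. So the contributing walks correspond exactly to the noncrossing pairings of letters in which:

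- each letter is paired with its reversal;
- no two letters of the same $\omega_j$ are paired.

The weight of a pairing is the product of $\beta$ for each pair of chords, the limiting variance for each pair of edges, and the relative size of the index set for each tree vertex. When each $\omega_j$ is a letter, this is Wick's formula for independent Gaussian matrices, which gives (a). For $r=2$, it gives the orthogonality and the norms in (b).

It remains to show that the $\Gamma_\omega$ span $\mathcal A$. In a product beginning with $\Gamma_\alpha\Gamma_\omega$, where $\alpha$ is a letter, $\alpha$ can be paired within $\omega$ only with the first letter of $\omega$. The pairing formula therefore gives
$$\Gamma_\alpha\Gamma_\omega\equiv\Gamma_{\alpha\omega}+C_\alpha\,\mathbb 1\{\omega\text{ starts with the reversal of }\alpha\}\,\Gamma_{\omega^-},$$
where $\omega^-$ is $\omega$ without its first letter. Indeed, both sides have the same limiting trace against every product of $\Gamma$'s.

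The relation $\equiv$ is preserved by products, by Cauchy–Schwarz. It is preserved by $B\odot{}$, since $B$ is bounded. By induction, the span is closed under products.

If $\omega$ is not closed, $B\odot\Gamma_\omega$ is the matrix of a closed shape. If $\omega$ is closed, we use that $B_{ij}^2$ is an affine function of $B_{ij}$. This proves (b).

For (c), write $A\equiv\bar aI+\sum_\omega c_\omega\Gamma_\omega$, with shapes of positive length. These $\Gamma_\omega$ have zero diagonal. Their other entries have variance $O(1/d)$ and are multilinear polynomials of bounded degree in independent centered variables of bounded kurtosis. The fourth moment of such a polynomial is at most a constant times its squared variance (O'Donnell, 2014, Chapters 9–10), hence $O(d^{-2})$. Finally, a remainder $A'\equiv0$ satisfies $\sum_{ij}(A'_{ij})^4\le\operatorname{tr}(A'A'^\top)^2$, whose expectation is $o(d)$. □

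### B.2 The iteration

For an input $\mathsf X$ and odd matrix polynomials $g_t$, define
$$E^0=\mathsf X,\qquad\Xi^t=B\odot E^t,\qquad E^{t+1}=\mathsf X-g_t(\mathsf X+\Xi^t).$$
The iteration (4) has this form, with $R^t=\mathsf X+\Xi^t$ and $A^t=\mathsf X-E^t$. Write $[A,A']$ for the limiting mean product per entry, computed before the division by $\sqrt d$.

In the *Gaussian version* of this recursion, the $\Xi^t$ are replaced by jointly Gaussian matrices with i.i.d. centered entry vectors, independent of the other matrices. Their covariances are defined recursively by $[\Xi^t,\Xi^{t'}]=\beta[E^t,E^{t'}]$.

We call $(g_t)$ *adapted* to $\mathsf X$ if, in the Gaussian version, the limiting normalized divergence of each $g_t$ at $\mathsf X+\Xi^t$ is zero. Any sequence can be made adapted by successively subtracting multiples of the identity map. By (6) and Wick's formula, these corrections are polynomials in the limiting spectral moments of $\mathsf X$.

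The maps in (4) are adapted to $W$, with $[\Xi^t,\Xi^t]=s_t$. This follows by induction. By Lemma A.1, their divergence is $1-D_{s_t}(q_t)/D_{s_t}(q_t)=0$, and integration by parts gives
$$[E^{t+1},E^{t+1}]=s_t-2s_t+\frac{\int q_t^2\,x\,dF_{s_t}}{D_{s_t}(q_t)^2}=\frac{s_{t+1}}\beta.$$

The next lemma contains Proposition 3.5.

**Lemma B.2.** *Let $\mathsf X=X'+\sqrt c\,Z$, and let $(g_t)$ be adapted to $\mathsf X$.*

*(a) The limiting joint moments of $X',Z,\Xi^0,\dots,\Xi^t$ are those of the Gaussian version.*

*(b) The conclusion of Lemma B.1(c) holds for every polynomial in $R^tR^{t\top}$.*

*(c) Run the same maps $g_t$ on $\mathsf X$ and on $\mathsf X+\mathsf Y\Theta$, and let $\mathsf E_k=R^t(\mathsf X+\mathsf Y\Theta)-R^t(\mathsf X)-\mathsf Y\Theta$. For $k=1$, $\mathbb E\operatorname{tr}(\mathsf E_1\mathsf E_1^\top)^2\to0$.*

*Proof.* We first prove the lemma with $X'$ replaced by an odd polynomial in $G$. Then (b) follows from Lemma B.1(c).

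*Step 1: proof of (a).* We show by induction that $E^t$ is orthogonal to every closed shape. For $E^0$, this follows from Lemma B.1(a).

If it holds for $E^t$, Lemma B.1(b) shows that $\Xi^t$ is, up to $\equiv$, a combination of closed shapes, with $[\Xi^t,\Xi^{t'}]=\beta[E^t,E^{t'}]$ for $t'\le t$. By Lemma B.1(a), these matrices and any further closed $\Gamma_\omega$ behave as jointly Gaussian matrices independent of the base matrices.

Gaussian integration by parts expresses $[\Gamma_\omega,g_t(\mathsf X+\Xi^t)]$ as a covariance times the divergence of $g_t$, which is zero. This completes the induction. The argument applies equally to the input $\mathsf X+\mathsf Y\Theta$ with $k/d\to\varepsilon$, for maps adapted to that input.

*Step 2: proof of (c).* For any maps $g_t$, the function $\Pi_d(k)=\mathbb E\operatorname{tr}(\mathsf E_k\mathsf E_k^\top)^2$ is a polynomial in $k$ of bounded degree, with $\Pi_d(0)=0$. This is because each equality pattern with $j$ distinct indices of type 3 occurs $k(k-1)\cdots(k-j+1)$ times.

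By Lemma B.1, the polynomials $\varepsilon\mapsto\Pi_d(\varepsilon d)/d$ converge coefficientwise to a polynomial $\Pi$. Evaluating at $\varepsilon=1/d$ gives
$$\Pi_d(1)\to\Pi'(0).\tag{11}$$

Now let $(g_t)$ be adapted to $\mathsf X$, and let $(g_t^\varepsilon)$ be its correction adapted to $\mathsf X+\mathsf Y\Theta$. The corrections are polynomials in $\varepsilon$ that vanish at $0$. Using $g_t^\varepsilon$ in the run on $\mathsf X+\mathsf Y\Theta$ therefore changes $\mathsf E_k$ by $O(\varepsilon)$ in the seminorm $\varphi((AA^\top)^2)^{1/4}$.

The resulting matrix $\mathsf E'$ is the difference of the matrices $\Xi^t$ of the two runs. By Step 1, it is a combination of closed shapes, so it has Gaussian limiting moments. Its variance is a polynomial in $\varepsilon$ that vanishes at $0$. Thus $\varphi((\mathsf E'\mathsf E'^\top)^2)=O(\varepsilon^2)$. We conclude that $\Pi(\varepsilon)=O(\varepsilon^2)$, and (11) gives (c).

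*Step 3: general $X'$.* Each assertion prescribes the limit of an expectation. Average over everything except $X'$, and then over left and right rotations of $X'$. What remains is a polynomial $\mathsf P_d(\mathbf m,\mathbf g)$ of bounded degree. Here $\mathbf m$ is a finite list of moments $\operatorname{tr}(X'X'^\top)^j/d$, and $\mathbf g$ lists the coefficients of the $g_t$ and, for (b), the number $\bar a$.

When $X'$ is an odd polynomial in $G$, the expectation of $\mathsf P_d$ is bounded in $d$ for every $\mathbf g$, by Lemma B.1 and (11). In that case $\mathbf m$ converges in every $L^q$ to a constant. Let $\mathcal S$ be the set of these constants.

The $\min(n,d)$ nonzero singular values of $G$ have an atomless limiting law. By polynomial approximation, the closure of $\mathcal S$ contains the moment vector of every compactly supported limiting law for these singular values. In particular, it has interior points.

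Suppose the coefficients of $\mathsf P_d$ were unbounded. Dividing by the largest one and extracting a subsequence would give a nonzero polynomial that vanishes for all $\mathbf m\in\mathcal S$ and all $\mathbf g$. This is impossible, so the coefficients are bounded.

Every subsequential limit of $\mathsf P_d$ takes the asserted value at $(\mathbf m,\mathbf g(\mathbf m))$ for $\mathbf m\in\mathcal S$, where $\mathbf g(\mathbf m)$ denotes the adapted coefficients and the corresponding $\bar a$. Both $\mathbf g(\mathbf m)$ and the asserted value are continuous in $\mathbf m$. The identity therefore holds on the closure of $\mathcal S$.

The moments of the actual $X'$ converge in every $L^q$ to a point of this closure. This proves the lemma. □

## C Proof of Proposition 3.6

For $\eta=0$, we have $N^t=W$, and the claim follows from Lemma A.1 by expanding the square. Assume $\eta>0$ and run (4) on $W$. Lemma B.2(a) and integration by parts give
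$$[E^t,\Xi^{t'}]=[Z,\Xi^t]=[Z,A^t]=0,\qquad[\Xi^t,\Xi^{t'}]=\beta[E^t,E^{t'}].\tag{12}$$

*Step 1: entropy of the observed entries.* Let $e_d(p)$ be the differential entropy of the observed entries of $W$ given $\Omega$, divided by $nd$.

By de Bruijn's identity, the entropy per entry of $W_s$ has derivative $J_d(s)/2$. For $s>0$, it lies between $\frac12\log(2\pi es)$ and $\frac12\log(2\pi e(s+C'))$ for a constant $C'$. By Lemma A.1, it converges to a function $\mathsf h(s)$ with
$$\mathsf h'=J/2,\qquad \mathsf h(s)-\tfrac12\log(2\pi es)\to0\quad(s\to\infty).$$

Define, with $\eta=1-p$,
$$\Psi(p)=\min_{s>0}\Big\{\mathsf h(s)-\frac\eta2\log(2\pi es)\Big\}+\frac\eta2\log\eta+\frac p2\log p.$$
The unique minimizer is $s^\star$. Hence $\Psi'(p)=\frac12\log(2\pi e\,s^\star/\beta)$. By (10), $\Psi(0+)=0$ and $\Psi(1-)=\mathsf h(0)$.

Differentiating with respect to the sampling probability shows that $e_d'(p)$ is the average conditional entropy of one entry, given the mask and the other observed entries. It is bounded uniformly in $d$ and $p$.

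When an entry is missing, $A^t$ predicts it from the others. Since $(1-\Omega)\odot E^t=\eta E^t-p\,\Xi^t$, equation (12) shows that the mean squared error on missing entries tends to $s_t/\beta$. Gaussian laws maximize entropy at a given variance, so Jensen's inequality and Lemma A.2 give
$$\limsup e_d'(p)\le\Psi'(p).$$

Integrate this over $[0,p]$ and over $[p,1]$. Since $e_d(0)=0$ and $e_d(1)\to\mathsf h(0)$, we obtain $e_d(p)\to\Psi(p)$.

*Step 2: the norm of the score.* By de Bruijn's identity, $e_d(p)$ is concave in the variance of the component $\sqrt c\,Z$, with derivative $\mathbb E\|\psi\|^2/(2nd)$.

Apply Step 1 also to $W_{-\delta}$, for small $\delta>0$. Its minimizer $s^{(\delta)}$ solves $sJ(s-\delta)=\eta$, and so tends to $s^\star$ as $\delta\to0$. Using $s^{(\delta)}$ as a candidate in the minimum for $W$ gives
$$\limsup\frac{\mathbb E\|\psi\|^2}{nd}\le\frac2\delta\big(\mathsf h(s^{(\delta)})-\mathsf h(s^{(\delta)}-\delta)\big)\xrightarrow[\delta\to0]{}J^\star:=J(s^\star).\tag{13}$$

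*Step 3: identification.* Put $C^t=N^t-A^t=E^t+\Xi^t$. This matrix is a function of the observed entries of $W$ and of $\Omega$, and it vanishes at missing entries.

Since $\psi=\mathbb E[\Omega\odot Z\mid\Omega\odot W,\Omega]/\sqrt c$, equation (12) gives $[\psi,C^t]=[Z,C^t]/\sqrt c=1$. Also $[C^t,C^t]=s_t/\eta$, which tends to $1/J^\star$. By (13), $\psi-J^\star C^t$ tends to zero in normalized $L^2$, as $d\to\infty$ and then $t\to\infty$.

By (12), the limiting squared norm of $C^t-C^{t+1}$ is $1+\beta$ times that of $A^{t+1}-A^t$. So the latter also tends to zero. We may therefore replace $J^\star C^t$ by
$$J^\star(N^t-A^{t+1})=\frac{J^\star}{D_{s_t}(q_t)}\,N^tq_t(N^{t\top}N^t/n).$$

By the choice of $q_t$, we have $D_{s_t}(q_t)\to J^\star$ and $\int q_tq\,x\,dF_{s_t}-D_{s_t}(q)\to0$. By (6), $D_{s_t}(q)\to D_{s^\star}(q)$. Expanding the square bounds the quantity in the proposition by
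$$J^\star-2D_{s^\star}(q)+\int q^2x\,dF=\int(P-q)^2x\,dF.\qquad\square$$

## D Proofs of the classification results

Proposition 3.5(i) implies that the spectral moments of $N^t$ converge in $L^4$ to those of a compactly supported law. The entrywise $\ell^4$ norm is at most the Schatten 4-norm. By polynomial approximation, Propositions 3.5(i) and 3.6 therefore extend to bounded continuous functions.

For the upper bound we fix $t$. For the lower bound we let $t=t(d)\to\infty$ so slowly that both propositions hold along this sequence, with limit $F_{s^\star}$. It suffices to impose them for polynomials with rational coefficients. We drop the index $t$, and write $F,\underline F,P,K,D$ for the objects at the relevant noise level.

We use two elementary facts.

- The rows are exchangeable. So an equivariant vector of norm $o_{\mathbb P}(\sqrt n)$ has last coordinate $o_{\mathbb P}(1)$.
- The matrices $Rb_z(R^\top R/n)/\sqrt n$ and $b_z(RR^\top/n)$ are bounded and Lipschitz in $R/\sqrt n$, in operator norm. This follows from the resolvent identity for the Hermitian dilation of $R$.

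### D.1 Two families of vectors

Set $u=y/\|y\|$, $w=N^\top u$ and $N_\perp=N-uw^\top$. Put
$$S=N^\top N/n,\qquad S_\perp=N_\perp^\top N_\perp/n=S-ww^\top/n,\qquad\mathcal G_z=b_z(NN^\top/n).$$
Write $m_z=\int b_z\,dF$ and $\underline m_z=\int b_z\,d\underline F$. Formula (6) extends to $b_z$ by approximation and gives $D(b_z)=z\,m_z\underline m_z$.

Since $y$ is independent of $N$, we have $u^\top\phi(NN^\top/n)u\to\int\phi\,d\underline F$ in probability for bounded continuous $\phi$. The Sherman–Morrison formula gives
$$b_z(S_\perp)w=\frac{b_z(S)w}{z\,u^\top\mathcal G_zu},\qquad\frac{w^\top b_z(S_\perp)w}n=\frac1{z\,u^\top\mathcal G_zu}-1.\tag{14}$$
So the spectral measure of $S_\perp$ at the vector $w/\sqrt d$ converges vaguely, in probability, to the finite measure $\Delta$ defined by
$$\gamma\int b_z\,d\Delta=\frac1{z\,\underline m_z}-1.$$
This measure has compact support, since its Stieltjes transform is analytic at infinity.

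For $b$ in the algebra generated by $\mathcal Q$, define
$$U_b=Nb(S)\mu,\qquad V_b=N_\perp b(S_\perp)w/\|y\|.$$
Then, in probability,
$$\frac{\|U_b\|^2}n\to\kappa\int b^2x\,dF,\qquad\frac{\|V_b\|^2}n\to\frac\kappa\theta\int b^2x\,d\Delta.\tag{15}$$
Let $\sigma_b^2$ be the sum of these two limits.

**Lemma D.1.** *For $b\in\mathcal Q$, the last coordinate of $U_b+V_b$ equals, up to $o_{\mathbb P}(1)$, a variable that is independent of $y_n$ and converges in law to $\mathcal N(0,\sigma_b^2)$.*

*Proof.* By (14),
$$V_{b_z}=-\frac n{\|y\|^2}\left(\frac{\mathcal G_z}{u^\top\mathcal G_zu}-I\right)y.\tag{16}$$
Thus $V_b=\mathsf Ay+o_{\mathbb P}(\sqrt n)$, where $\mathsf A=\phi(NN^\top/n)$ for a bounded continuous $\phi$ with $\int\phi\,d\underline F=0$.

By Proposition 3.5(i), $\sum_j\mathsf A_{nj}^4\to0$ and $\sum_j\mathsf A_{nj}^2\to\int\phi^2d\underline F$ in probability. We may drop the term $j=n$ and apply Lyapunov's central limit theorem given $N$. The limiting variance is $\varrho\int\phi^2d\underline F=\lim\|V_b\|^2/n$.

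Given $N$, the last coordinate of $U_b$ is Gaussian and independent of $y$. By Proposition 3.5(i), its variance tends to $\kappa\int b^2x\,dF$. □

**Lemma D.2.** *For $q=\sum_lc_lb_{z_l}$, let $\widetilde q=\sum_lc_lz_l\underline m_{z_l}b_{z_l}$. Then $q(S)w=\widetilde q(S_\perp)w+o_{\mathbb P}(\sqrt d)$. As $q\to P$ in $L^2(x\,dF)$, the function $\widetilde q$ converges in $L^2(\Delta)$ to $dF/d\Delta$. This density equals $K$ at $F$-almost every $x>0$.*

*Proof.* The first claim is (14). Taking squared norms in it shows that $q\mapsto\widetilde q$ is an isometry from $L^2(x\,dF)$ to $L^2(\Delta)$. By polarization, the image $\widetilde P$ of $P$ under its extension satisfies
$$\int\widetilde P\,b_z\,d\Delta=\frac{D(b_z)}{z\,\underline m_z}=m_z\qquad(z>0).$$
Hence $\widetilde P\,d\Delta=dF$.

By Stieltjes inversion, the absolutely continuous part of $\Delta$ has density $F'(x)/(x|\underline m(x)|^2)=F'(x)/K(x)$ on $x>0$. □

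From now on, $K$ denotes $dF/d\Delta$, and we set $P=0$ where $K=0$. Define
$$a^\star=\frac P{1+\theta K},\qquad b^\star=\theta Ka^\star.\tag{17}$$
Since $P\in L^2(x\,dF)$, we have $a^\star\in L^2(x(dF+K^2d\Delta))$ and $b^\star\in L^2(x(dF+d\Delta))$. Both can be approximated in these spaces by elements of $\mathcal Q$. At noise level $s^\star$, substitution gives
$$\kappa D(b^\star)=\sigma_{b^\star}^2=\tau_\varrho^2.\tag{18}$$

### D.2 Proof of Theorem 3.4

Here $y_i=\pm1$. Let $\widetilde y$ be $y$ with its last entry set to zero, and let $\widehat{\mathcal G}=b_z(RR^\top/n)$. By Sherman–Morrison,
$$r_n^\top b_z(\widehat S)\widehat\mu=-\frac{(\widehat{\mathcal G}y)_n-\widehat{\mathcal G}_{nn}y_n}{\widetilde y^\top\widehat{\mathcal G}\widetilde y/n+1/(nz)}.\tag{19}$$

By Proposition 3.5(ii), we may replace $R$ by $N+y\mu^\top$ in $\widehat{\mathcal G}$. With $\xi=N\mu$, this gives
$$\frac{RR^\top}n=\frac{NN^\top}n+\frac{y\xi^\top+\xi y^\top+\|\mu\|^2yy^\top}n.$$
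The perturbation has rank at most two. So exchangeability and Proposition 3.5(i) give $\widehat{\mathcal G}_{nn}\to\underline m_z$ in probability.

Put $v=\widehat{\mathcal G}y$, $\alpha=y^\top v/n$ and $\alpha'=\xi^\top v/n$. The resolvent identity reads
$$v=(1-\alpha'-\|\mu\|^2\alpha)\,\mathcal G_zy-\alpha\,\mathcal G_z\xi.$$
By independence of $N$, $y$ and $\mu$, in probability,
$$\frac{y^\top\mathcal G_zy}n\to\underline m_z,\qquad\frac{y^\top\mathcal G_z\xi}n\to0,\qquad\frac{\xi^\top\mathcal G_z\xi}n\to\kappa(1-zm_z).$$
Taking inner products with $y$ and with $\xi$ yields
$$\frac1\alpha\to\frac1{\underline m_z}+\kappa zm_z,\qquad\frac v\alpha=\frac{\mathcal G_zy}{\underline m_z}-\mathcal G_z\xi+o_{\mathbb P}(\sqrt n).$$

The denominator in (19) is $\alpha+o_{\mathbb P}(1)$, and $\mathcal G_z\xi=U_{b_z}$. Using (16) and linearity, we obtain for every $b\in\mathcal Q$
$$r_n^\top b(\widehat S)\widehat\mu=\kappa D(b)\,y_n+(U_b+V_b)_n+o_{\mathbb P}(1).$$
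By Lemma D.1, $L(\widehat h_{t,b})\to\Phi(-\kappa D(b)/\sigma_b)$ whenever $\sigma_b>0$, with $D$ and $\sigma_b$ evaluated at noise level $s_t$.

For fixed $b$, these two quantities are continuous in the noise level, since they are given by Stieltjes transforms and their derivatives at negative points. By (18), we can choose $b$ so that $\kappa D(b)/\sigma_b$ is arbitrarily close to $\tau$ at level $s^\star$. Lemma A.2 then allows us to choose $t$. □

### D.3 Proof of Proposition 3.7

Let $\mathcal O=(\Omega\odot X,\Omega,y)$. The gradient of the log posterior density of $\mu$ given $\mathcal O$, evaluated at the true $\mu$, is $\psi^\top y-(d/\kappa)\mu$. Its conditional mean is zero.

Put $R_\perp=(I-uu^\top)R$. For $a,b\in\mathcal Q$, define
$$\xi_b=R_\perp\,b(R_\perp^\top R_\perp/n)\,\frac{R^\top u}{\|y\|},\qquad\chi_a=R_\perp\,a(R_\perp^\top R_\perp/n)\Big(\frac\kappa d\,\psi^\top y-\mu\Big).$$
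Then $\xi_b$ is a function of $\mathcal O$, and $\mathbb E[\chi_a\mid\mathcal O]=0$. Consequently
$$T-\xi_b=\mathbb E[\psi\mu-\xi_b+\chi_a\mid\mathcal O].\tag{20}$$
We show that the vector inside this expectation can be made small.

*Step 1: removing the signal from $R$.* By Proposition 3.5(ii),
$$\|R_\perp-N_\perp\|_{\rm op}=o_{\mathbb P}(\sqrt n),\qquad\frac{R^\top u}{\|y\|}=\mu+\frac w{\|y\|}+o_{\mathbb P}(1).$$
For $b\in\mathcal Q$, the matrix $N_\perp b(S_\perp)-Nb(S)$ has bounded rank and operator norm $O(\sqrt n)$. It is independent of $\mu$, so it maps $\mu$ to a vector of norm $O_{\mathbb P}(1)$. Therefore, up to errors of norm $o_{\mathbb P}(\sqrt n)$,
$$\xi_b=U_b+V_b,\qquad\chi_a=\frac\kappa d\,N_\perp a(S_\perp)\psi^\top y-U_a.\tag{21}$$

*Step 2: replacing the score.* Take $q\in\mathcal Q$, and let $\delta=\|P-q\|_{L^2(x\,dF)}$. The matrix $\psi-Nq(S)$ is independent of $(y,\mu)$. By Proposition 3.6,
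$$\limsup\frac{\mathbb E\|\psi\mu-U_q\|^2}n\le\kappa\delta^2,\qquad\limsup\frac{\mathbb E\|\psi^\top y-\|y\|\,q(S)w\|^2}{nd}\le\delta^2.$$
Combining this with (21) and Lemma D.2 gives
$$\psi\mu-\xi_b+\chi_a=U_{q-a-b}+V_{\theta a\widetilde q-b}+\mathsf e+o_{\mathbb P}(\sqrt n).\tag{22}$$
Here $\limsup\mathbb E\|\mathsf e\|^2/n\le C_a\delta^2$, where $C_a$ does not depend on $q$.

*Step 3: choosing the functions.* By (17), $P-a^\star-b^\star=0$ and $\theta a^\star K-b^\star=0$. First choose $a$ and $b$ close to $a^\star$ and $b^\star$, in the spaces specified after (17). Then choose $q$ close to $P$.

By (15) and Lemma D.2, the right side of (22), divided by $\sqrt n$, is then asymptotically as small as we wish in probability. By (18), $\sigma_b$ is as close as we wish to $\tau_\varrho$.

*Step 4: taking expectations.* Both $\mathbb E\|\psi\mu\|^2/n$ and $\mathbb E\|\chi_a\|^2/n$ are bounded. Replace $\xi_b$ by zero when its norm exceeds a large constant times $\sqrt n$. By (15), this happens with probability tending to zero, and (20) remains valid.

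Uniform integrability, (20) and exchangeability now show that
$$\limsup\mathbb E|T_n-(\xi_b)_n|\le\limsup\frac{\mathbb E\|T-\xi_b\|}{\sqrt n}$$
can be made arbitrarily small.

By (21), Lemma D.1 and a quantile coupling, $(\xi_b)_n$ is within $o(1)$ in $L^1$ of $\sigma_b$ times a standard normal variable independent of $y_n$. A diagonal choice of $(a,b,q)$ finishes the proof. □

### D.4 Proof of the lower bound in Theorem 3.2

Fix a sequence of classifiers $h$ and $\epsilon\in(0,1/4)$. Consider the model of Section 3.4 with $n'=\lceil n/(1-2\epsilon)\rceil$ rows. Each label is uniform on $\{-1,1\}$ with probability $1-\epsilon$, and uniform on $[-1,1]$ otherwise. Let $\tau^{(\epsilon)}$ be the value of $\tau_\varrho$ in this model.

With probability tending to one, at least $n-1$ of the first $n'-1$ labels equal $\pm1$. Apply $h$ to the first $n-1$ such rows, with row $n'$ as test input. If there are too few such rows, output $1$.

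Let $\pi(\ell)$ be the probability that the output is $1$, given $y_{n'}=\ell$. The selected rows follow the original model, so
$$L(h)=\tfrac12\big(1-\pi(1)+\pi(-1)\big)+o(1).$$

Differentiating the likelihood gives $\pi'(\ell)=\mathbb E[\mathbb 1\{h=1\}\,T_{n'}\mid y_{n'}=\ell]$. Put $\mathcal I=\Phi'\circ\Phi^{-1}$. For a standard normal $\mathsf g$ and any event $\mathcal E$, one has $\mathbb E[\mathbb 1_{\mathcal E}\,\mathsf g]\le\mathcal I(\mathbb P(\mathcal E))$. The label has a density component equal to $\epsilon/2$ on $[-1,1]$. So Proposition 3.7 yields
$$\pi'(\ell)\le\tau^{(\epsilon)}\,\mathcal I(\pi(\ell))+\mathsf r_d(\ell),\qquad\mathsf r_d\ge0,\qquad\int_{-1}^1\mathsf r_d\to0.$$

Fix $\delta\in(0,1/2)$, and let $\bar\pi$ be $\pi$ clipped to $[\delta,1-\delta]$. Then $(\Phi^{-1}\circ\bar\pi)'\le\tau^{(\epsilon)}+\mathsf r_d/\mathcal I(\delta)$ almost everywhere. Integrating over $[-1,1]$ gives
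$$\pi(1)-\pi(-1)\le2\Phi(\tau^{(\epsilon)})-1+2\delta+o(1).$$
Letting $\delta\to0$, we obtain $\liminf L(h)\ge\Phi(-\tau^{(\epsilon)})$.

It remains to show that $\tau^{(\epsilon_j)}\to\tau$ for every sequence $\epsilon_j\to0$. By Proposition 3.7, we can choose increasing dimensions $d_j$ such that, in the model with parameter $\epsilon_j$ and dimension $d_j$,
$$\Big|\,\mathbb E|T_{n'}|-\sqrt{2/\pi}\,\tau^{(\epsilon_j)}\Big|\le1/j,$$
where $\pi$ now denotes the usual constant. This diagonal sequence of models has aspect ratio tending to $\gamma$ and $\varrho=1$. Proposition 3.7 applies to it as well, and gives $\mathbb E|T_{n'}|\to\sqrt{2/\pi}\,\tau$.

Hence $\tau^{(\epsilon)}\to\tau$ as $\epsilon\to0$, and $\liminf L_d^\star\ge\Phi(-\tau)$. □
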